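# Two Sharp Thresholds for the Penalty Parameter in Discretized Optimal Control with Set Exclusion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

An obstacle given by several inequalities can be avoided by penalizing the squared product of their positive parts, with weight $\mu$, at $N$ grid times. We determine how large $\mu$ may be. The setting is the Euler discretization of a control-affine system with quadratic input cost and disjoint obstacles. If $\mu=o(N^4)$, every feasible limit of approximate KKT points that satisfies a constraint qualification obeys the maximum principle, including constancy of the Hamiltonian. We then describe the penalized problem near a nondegenerate optimal trajectory that touches the obstacles at $r\ge1$ corners, for systems with inertia and inactive input bounds. For $1\ll\mu\ll N^2$ there is exactly one KKT point. For $N^2\ll\mu\ll N^4$, away from resonances, the number of local minimizers is asymptotic to an explicit multiple of $(\sqrt\mu/N)^r$. For $\mu\ge aN^4$, with any $a>0$, there are local minimizers that converge to trajectories violating the maximum principle. A monotone warm-started penalty method that remains in the same neighborhood avoids these limits, however far $\mu$ is raised.

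*Key words:* Obstacle avoidance, Penalty methods, Optimal control, Consistent approximation, Local minima

## 1 Introduction

A point lies outside the set $\{x:h_j(x)>0,\ j=1,\dots,m\}$ exactly when $\psi(x)=\prod_j\max(h_j(x),0)$ vanishes. This formulation is due to Sathya et al. [9]. Hermans, Pipeleers and Patrinos [6] combined it with a quadratic penalty method and applied it to path planning. For a fixed nonlinear program, and under constraint qualifications, they proved that limit points are strongly stationary or, if feasible, Clarke stationary. The second case covers corners, where several $h_j$ vanish. The experiments in [5,6] also suggest that raising the penalty gradually leads to better local minima than imposing the constraints directly.

In path planning, the nonlinear program stands in for a problem in continuous time. Corners form a null subset of an obstacle boundary, but a trajectory deflected by a polygon commonly touches it at a corner. There the penalty acts during a time of order $\mu^{-1/4}$, and the grid may not resolve that interval. Stationarity on a fixed grid therefore leaves three questions open. Does the computed trajectory approximate a solution of the control problem? How many local minima does the method itself create? What is gained by raising $\mu$ gradually?

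The classical theory of discretization, such as [4,8], treats smooth inequality constraints on the state, and the complement of a corner is not of that form. Grid-induced local minima are known in other settings. For discontinuous differential equations, Stewart and Anitescu [11] showed that correct sensitivities require a step that is small relative to the smoothing width, and Nurkanović, Albrecht and Diehl [7] studied the consequences for complementarity formulations. Autran [2] studies minima caused by quadrature in population control. The mechanism also resembles lattice pinning of defects [3] and the wiggly energies of [1]. We borrow from this work the idea of comparing a smoothing width with the grid. Methods that enforce avoidance between the nodes, such as [10,13], use different transcriptions and are not analyzed here.

### 1.1 Contributions

We consider Euler discretizations of control-affine systems with quadratic input cost, a compact convex input set and disjoint obstacles.

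Theorem 9 shows that $\mu=o(N^4)$ suffices for consistency at every feasible limit that satisfies a constraint qualification. The obstacles may be curved and nonconvex, and any number of their faces may meet. Input bounds may be active, and the contact times need not be finite in number.

The other results are local. They concern any nondegenerate optimal trajectory whose contacts are $r\ge1$ transversal passages through corners, for a system with inertia and inactive input bounds (Definition 3). Theorems 10 and 11 give the following picture near it.

| Penalty parameter | Penalized problem | Limits as $N\to\infty$ |
|---|---|---|
| $1\ll\mu\ll N^2$ | exactly one KKT point | the optimal trajectory |
| $N^2\ll\mu\ll N^4$, nonresonant | of order $(\sqrt\mu/N)^r$ local minimizers, with the exact constant | the optimal trajectory |
| $\mu\ge aN^4$, any $a>0$ | at least of order $N^r$ local minimizers | a continuum, including non-extremal trajectories |

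Thus the condition $\mu=o(N^4)$ cannot be relaxed for any problem in this class. Theorem 12 shows that a monotone warm-started method that stays in the same neighborhood nevertheless remains consistent beyond this threshold. To our knowledge, the thresholds and the counting formula are new.

Section 2 sets up the problem and reduces its KKT conditions to two equations per corner. Section 3 proves the main results, Section 4 works out an example, and Section 5 concludes.

### 1.2 Notation

We write $[x]_+=\max(x,0)$. The projection onto a convex set $U$ is $\Pi_U$, and its normal cone is $N_U$. The norm $\|\cdot\|$ and gradients with respect to inputs refer to $L^2(0,1)$. The letter $C$ denotes positive constants independent of $N$ and $\mu$, and $x\ll y$ means $x/y\to0$. Sequences indexed by $N$ may be subsequences. Throughout,
$$\delta=1/N,\qquad t_k=k\delta,\qquad \rho=\mu^{-1/4},\qquad \sigma=\sqrt\mu/N .$$
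Note that $\rho^2=\delta/\sigma$, and that $\mu\ll N^4$ is equivalent to $\sigma\rho=\delta/\rho\to0$.

## 2 Methodology

This section defines the continuous and discrete problems and their optimality conditions. It then develops the lemmas used in the local theorems.

### 2.1 Optimal control problem

We consider
$$
\begin{aligned}
&\text{minimize}&& J(u)=\int_0^1\Big(\ell(x)+\tfrac12|u|^2\Big)dt+\ell_T(x(1)),\\
&\text{subject to}&& \dot x=F(x,u):=f(x)+B(x)u,\quad x(0)=x_0,\\
&&& u(t)\in U,\qquad x(t)\notin O_i\ \text{ for all } i,t .
\end{aligned}\tag{1}
$$
The set $U$ is compact and convex. There are finitely many obstacles $O_i=\{x:h_{ij}(x)>0,\ j=1,\dots,m_i\}$, and the sets $\bar O_i=\{x:h_{ij}(x)\ge0\text{ for all }j\}$ are pairwise disjoint. We call the $h_{ij}$ *faces*.

All functions are smooth, and $f$, $B$ and their derivatives are bounded. A cutoff achieves the latter whenever the reachable states are bounded. An input is *admissible* if it takes values in $U$, and *feasible* if its trajectory also avoids the obstacles.

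### 2.2 Penalty method

Let $\mathcal U_N$ be the set of admissible inputs that are constant on each $[t_k,t_{k+1})$. Put $x_{k+1}=x_k+\delta F(x_k,u_k)$ and
$$J_N(u)=\delta\sum_{k=0}^{N-1}\Big(\ell(x_k)+\tfrac12|u_k|^2\Big)+\ell_T(x_N).$$
With $\psi_i=\prod_j[h_{ij}]_+$ and $W=\frac\mu2\sum_i\psi_i^2$, the subproblem of [6] is
$$\underset{u\in\mathcal U_N}{\text{minimize}}\quad \mathcal L_\mu(u)=J_N(u)+\delta\sum_{k=1}^NW(x_k).\tag{2}$$
Let $H(x,u,p)=\ell(x)+\frac12|u|^2+p^\top F(x,u)$. The discrete adjoint is given by $p_N=\nabla\ell_T(x_N)+\delta\nabla W(x_N)$ and
$$p_k=p_{k+1}+\delta H_x(x_k,u_k,p_{k+1})+\delta\nabla W(x_k).\tag{3}$$
The gradient of $\mathcal L_\mu$ has values $u_k+B(x_k)^\top p_{k+1}$. Accordingly, $u$ is an *$\varepsilon$-KKT point* if
$$u_k=\Pi_U\big(e_k-B(x_k)^\top p_{k+1}\big),\qquad |e_k|\le\varepsilon\quad\text{for all }k.\tag{4}$$
A KKT point has $\varepsilon=0$.

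Theorem 12 concerns the following version of the method of [6], with exact and monotone inner solves.

**Algorithm 1** (Warm-started penalty method)

*Input:* $u^0\in\mathcal U_N$, $\mu^1>0$, $\omega>1$. For $\nu=1,2,\dots$:

1. Find a KKT point $u^\nu$ of (2) for $\mu=\mu^\nu$, with $\mathcal L_{\mu^\nu}(u^\nu)\le\mathcal L_{\mu^\nu}(u^{\nu-1})$.
2. Set $\mu^{\nu+1}=\omega\mu^\nu$.

### 2.3 Optimality conditions

Let $\mathcal H(x,p)=\min_{u\in U}H(x,u,p)$. The minimum is attained at $\Pi_U(-B(x)^\top p)$. Hence $\mathcal H$ has a locally Lipschitz gradient, and it is concave in $p$. A face $h_{ij}$ is *active* at time $t$ if $x(t)\in\bar O_i$ and $h_{ij}(x(t))=0$.

**Definition 1** *A feasible input is an* extremal *if there are nonnegative measures $\lambda_{ij}$, supported where $h_{ij}$ is active, and a function $p$ of bounded variation such that*
$$-dp=H_x\,dt+\sum_{i,j}\nabla h_{ij}(x)\,d\lambda_{ij},\qquad p(1+)=\nabla\ell_T(x(1)),\tag{5a}$$
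$$u=\Pi_U(-B(x)^\top p)\quad\text{a.e.},\tag{5b}$$
$$\mathcal H(x(t),p(t))\ \text{ is a.e. constant.}\tag{5c}$$

**Definition 2** *A feasible input $u$ is* regular *if $x(0)$ and $x(1)$ lie in no $\bar O_i$, and there is an admissible $u'$ such that the linearized state response $\xi$ to $u'-u$ satisfies $\nabla h_{ij}(x(t))^\top\xi(t)<0$ whenever $h_{ij}$ is active at $t$.*

Conditions (5) are the normal form of the maximum principle for the autonomous constraint $\max_i\min_jh_{ij}\le0$; see [12, Chapter 9]. At a corner, (5c) does not follow from (5a) and (5b). It expresses stationarity with respect to the time at which the corner is passed.

### 2.4 Corner contacts

We say that the system has *inertia* if $x=(q,z)$, the faces depend only on $q$, and the $q$-rows of $B$ vanish. Examples are chains of two or more integrators, and the kinematic bicycle driven by acceleration and steering rate. The measures in (5a) then act only on the $q$-part of $p$, so extremal inputs are Lipschitz.

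Suppose that the trajectory of an extremal $\bar u$ of such a system meets $\bigcup_i\bar O_i$ only at times $0<\bar\tau_1<\dots<\bar\tau_r<1$. The contact at $\bar\tau_c$ is a *transversal corner* if exactly two faces are active, one with positive and one with negative time derivative. Near such a contact we can write
$$\psi_i=\kappa_c[g_c^1]_+[g_c^2]_+ ,\qquad \kappa_c>0 .$$
Here $g^1_c,g^2_c$ are smooth positive multiples of the active faces. We normalize them so that $Y_c^j(u;t)=g_c^j(x(u;t))$ satisfies $\dot Y_c^1=1$ and $\dot Y_c^2=-1$ at $(\bar u,\bar\tau_c)$.

If $\bar u$ takes values in the interior of $U$, then (5a) and (5b) read
$$\nabla J(\bar u)+\sum_{c,j}m_c^j\nabla Y_c^j(\bar u;\bar\tau_c)=0$$
with numbers $m_c^j\ge0$. The jump of $\mathcal H$ at $\bar\tau_c$ is $-\sum_jm_c^j\dot Y_c^j$. So (5c) gives $m_c^1=m_c^2=:\bar\lambda_c$.

For $w\in L^2$ put $\eta_c^j(t)=\langle\nabla Y_c^j(\bar u;t),w\rangle$. For $b\in\mathbb R^r$ define
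$$Q(w,b)=\nabla^2J[w,w]+\sum_{c,j}\bar\lambda_c\Big(\nabla^2Y_c^j[w,w]+2b_c\dot\eta_c^j+b_c^2\ddot Y_c^j\Big),\tag{6}$$
with all terms evaluated at $(\bar u,\bar\tau_c)$. This is the second variation with respect to the input and the contact times.

**Definition 3** *An extremal $\bar u$ of a system with inertia is a* nondegenerate corner solution *if:*

1. *it takes values in the interior of $U$, and its contacts are $r\ge1$ transversal corners;*
2. *the $2r$ gradients $\nabla Y_c^j(\bar u;\bar\tau_c)$ are linearly independent, and all $\bar\lambda_c>0$;*
3. *$Q(w,b)>0$ for all nonzero $(w,b)$ with $\eta_c^1(\bar\tau_c)=-b_c$ and $\eta_c^2(\bar\tau_c)=b_c$ for every $c$.*

Fix such a $\bar u$ for the rest of Section 2. The form $Q$ equals $\|w\|^2$ plus a weakly continuous form. The usual weak compactness argument therefore turns condition 3 into
$$Q(w,b)+C\sum_c\Big(|\eta_c^1(\bar\tau_c)+b_c|^2+|\eta_c^2(\bar\tau_c)-b_c|^2\Big)\ge C^{-1}\big(\|w\|^2+|b|^2\big)\tag{7}$$
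for all $(w,b)$.

A penalized trajectory enters the obstacle at a time $\alpha_c$ and leaves it at a time $\beta_c$. We always write $\tau_c=(\alpha_c+\beta_c)/2$ and $d_c=\beta_c-\alpha_c$. Define the averages
$$\langle g\rangle_c^1=12\int_0^1\xi(1-\xi)^2g(\alpha_c+\xi d_c)\,d\xi,\qquad \langle g\rangle_c^2=12\int_0^1\xi^2(1-\xi)g(\alpha_c+\xi d_c)\,d\xi,$$
and the map
$$\mathcal G(u,m;\tau,d)=\Big(\nabla J(u)+\sum_{c,j}m_c^j\langle\nabla Y_c^j(u;\cdot)\rangle_c^j,\ \big(Y_c^1(u;\alpha_c),\,Y_c^2(u;\beta_c)\big)_{c=1}^r\Big).\tag{8}$$

**Lemma 4** *Near $(\bar\tau,0)$, the equation $\mathcal G=0$ has a $C^1$ solution $u(\tau,d)$, $m(\tau,d)$ through $(\bar u,\bar\lambda)$, and locally*
$$\|u-u(\tau,d)\|+|m-m(\tau,d)|\le C\|\mathcal G(u,m;\tau,d)\|.\tag{9}$$
*The function $u(\tau,d)(t)$ is jointly continuous. The inputs $u(\tau,0)$ are feasible, and $V(\tau)=J(u(\tau,0))$ is $C^2$, with $\nabla V(\bar\tau)=0$ and*
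$$K:=\nabla^2V(\bar\tau)\succ0 .$$
*The input $\bar u$ is a strict local minimizer of (1) in $L^2$. For $\tau\ne\bar\tau$ near $\bar\tau$, the input $u(\tau,0)$ is neither an extremal nor a local minimizer.*

**PROOF.** The state depends smoothly on $u\in L^2$. By inertia, $\dot Y_c^j$ is a smooth function of the state alone. Hence $\mathcal G$ is $C^1$. Its derivative in $(u,m)$ is invertible, by linear independence and (7) with $b=0$. The implicit function theorem gives the solution and (9).

The first equation in $\mathcal G=0$ has the form $u=-B^\top p$, where the measures driving $p$ act only on its $q$-part. So the inputs $u(\tau,d)$ are uniformly Lipschitz in time. Together with continuity in $L^2$, this gives joint continuity. It follows that $u(\tau,d)$ stays in the interior of $U$, and that $\dot Y_c^j(u(\tau,d);t)$ is $C^1$ in $(\tau,d,t)$.

For $d=0$, the increasing function $Y_c^1$ and the decreasing function $Y_c^2$ vanish together, so $u(\tau,0)$ is feasible. Differentiating the constraints gives
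$$\partial_cV(\tau)=\sum_jm_c^j(\tau,0)\,\dot Y_c^j(u(\tau,0);\tau_c).\tag{10}$$
Thus $V$ is $C^2$ and $\nabla V(\bar\tau)=0$. Let $w=\partial_\tau u(\bar\tau,0)b$. Differentiate (10) and $\mathcal G=0$ in the direction $b$, and test the first component of the latter against $w$. This gives $b^\top Kb=Q(w,b)$ and shows that $w$ minimizes $Q(\cdot,b)$ under the constraints in condition 3. Hence $K\succ0$.

A feasible $u$ near $\bar u$ satisfies $Y_c^j(u;\tau_c)\le0$ for all $c,j$, where $\tau_c$ is the zero of $Y_c^1(u;\cdot)$. By (7), the function
$$J+\sum_{c,j}\Big(m_c^j(\tau,0)Y_c^j(\cdot\,;\tau_c)+CY_c^j(\cdot\,;\tau_c)^2\Big)$$
is strongly convex near $\bar u$, uniformly in $\tau$. It is stationary at $u(\tau,0)$, and its value at $u$ is at most $J(u)$. Therefore $J(u)\ge V(\tau)\ge V(\bar\tau)$, with equality throughout only for $u=\bar u$.

Finally, $\nabla V(\tau)\ne0$ for $\tau\ne\bar\tau$, so $u(\tau,0)$ is not a local minimizer. Its multipliers are unique by linear independence, and by (10) its Hamiltonian jumps by $-\partial_cV(\tau)$ at $\tau_c$. So it is not an extremal. □

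Along $u(\tau,d)$, write $Y_c^1=(t-\alpha_c)A_c^1(t)$ and $Y_c^2=(\beta_c-t)A_c^2(t)$. The factors $A_c^j$ are averages of $\pm\dot Y_c^j$. Put
$$\bar A_c^1=\langle A_c^1(A_c^2)^2\rangle_c^1,\qquad \bar A_c^2=\langle (A_c^1)^2A_c^2\rangle_c^2,\qquad \Lambda_c^j(\tau,d)=m_c^j(\tau,d)/\bar A_c^j .$$
These functions are $C^1$, with $\bar A_c^j=1$ and $\Lambda_c^j=\bar\lambda_c$ at $(\bar\tau,0)$. At $d=0$, equation (10) gives $\Lambda_c^1-\Lambda_c^2=\partial_cV/(A_c^1A_c^2)^2$. Consequently $\partial_\tau(\Lambda^1-\Lambda^2)(\bar\tau,0)=K$.

Set
$$\bar s_c=(12\bar\lambda_c/\kappa_c^2)^{1/4},\qquad \gamma_c=\kappa_c\sqrt{12\bar\lambda_c},$$
and consider the system
$$\Lambda^1(\tau,\rho s)=\Lambda^2(\tau,\rho s),\qquad \kappa_c^2s_c^4/12=\Lambda_c^2(\tau,\rho s)\quad(c=1,\dots,r).\tag{11}$$
At $\rho=0$ it is solved by $(\bar\tau,\bar s)$, where its Jacobian is block triangular and invertible. So for small $\rho$ it has a solution $(\tau^*,s^*)$ that is $C^1$ in $\rho$. We put $d^*=\rho s^*$. The passing times $\tau^*$ and *dwell times* $d^*$ depend on $\mu$ but not on $N$.

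### 2.5 Reduction of the discrete problem

For $u\in\mathcal U_N$, let $\hat Y_c^j(u;t)$ be the piecewise linear interpolant of $g_c^j(x_k)$ near $\bar\tau_c$. We use the standard Euler estimates, which follow from Gronwall's inequality and hold uniformly on $\mathcal U_N$:

- $J_N$, $\hat Y$, $\partial_t\hat Y$, $\nabla J_N$ and $\nabla\hat Y$ are within $O(\delta)$ of their continuous counterparts;
- $\partial_t\nabla\hat Y$, $\nabla^2J_N$ and $\nabla^2\hat Y$ are within $o(1)$ of theirs.

Let $\mathcal B$ be a small closed $L^2$ ball about $\bar u$ in which $\bar u$ is the only minimizer of (1). For $u\in\mathcal U_N\cap\mathcal B$ and large $N$, the functions $\hat Y_c^1$ and $\hat Y_c^2$ have slopes close to $1$ and $-1$. From now on $\alpha_c$ and $\beta_c$ denote their zeros, which are Lipschitz in $u$. A node is *penetrating*, meaning that $x_k$ lies in an obstacle, exactly when $\alpha_c<t_k<\beta_c$ for some $c$.

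We drop the index $c$ when discussing one contact. For a block $I$ of $n\ge1$ consecutive nodes with midpoint $t^\circ$, set $D=d/\delta$, $y=(\tau-t^\circ)/\delta$, and
$$S=\tfrac12\mu\kappa^2\delta\sum_{k\in I}(t_k-\alpha)^2(\beta-t_k)^2,\qquad M^1=-\partial_\alpha S,\qquad M^2=\partial_\beta S.\tag{12}$$
Unless stated otherwise, $I$ is the set of penetrating nodes, and $M^j=0$ if there are none.

**Lemma 5** *For any block,*
$$
\begin{aligned}
M^1+M^2&=\mu\kappa^2\delta^4\,nD\Big(\tfrac{D^2}4-y^2-\tfrac{n^2-1}{12}\Big),\\
M^1-M^2&=\tfrac12\mu\kappa^2\delta^4\,ny\,\big(D^2-n^2+1-4y^2\big).
\end{aligned}\tag{13}
$$
*The penetrating block satisfies $2|y|\le1-|D-n|$, and a block satisfying this strictly is the penetrating block. For that block, $M^1$ and $M^2$ are both of exact order $\mu d^4$ if $D\ge4$, and are $O(\mu\delta^4)$ otherwise. If $\mu\ll N^4$ and $d$ is of exact order $\rho$, then*
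$$M^j=\mu\kappa^2d^4/12+O(\sigma\delta).\tag{14a}$$
*If in addition $d/\rho\to\bar s$, then*
$$M^1-M^2=\sigma\delta\,\big(\gamma(D-n)y+o(1)\big).\tag{14b}$$

**PROOF.** In units of $\delta$, the two factors in (12) are $D/2\pm(z_k-y)$. The numbers $z_k=(t_k-t^\circ)/\delta$ are symmetric about $0$ and have mean square $(n^2-1)/12$. Expanding gives (13).

The block is the penetrating set exactly when $D/2-|y|>(n-1)/2$ and $D/2+|y|\le(n+1)/2$. The order bounds follow from (12), using the nodes in the middle half of $[\alpha,\beta]$ for the lower bound. Inserting $n=D+O(1)$ and $y=O(1)$ in (13) gives (14), since $\mu\kappa^2\delta^4D^2=\kappa^2(d/\rho)^2\sigma\delta$. □

To construct local minimizers we will temporarily constrain the entry times. We therefore study KKT conditions with additional multipliers $\zeta\in\mathbb R^r$:
$$0\in\nabla\mathcal L_\mu(u)+\sum_c\zeta_c\nabla\hat Y_c^1(u;\alpha_c)+N_{\mathcal U_N}(u).\tag{15}$$

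**Lemma 6** *Let $N,\mu\to\infty$, and let $u^N\to\bar u$ in $L^2$ satisfy (15). Suppose that $M_c^1\le C(1+M_c^2)$ whenever $\zeta_c\ne0$. Then $u^N\to\bar u$ uniformly, $M$ and $\zeta$ are bounded, $0<d_c\le C(\rho+\delta)$, and*
$$\|u^N-u(\tau,d)\|+\sum_c\Big(\big|M_c^1+\zeta_c/\bar A_c^1-\Lambda_c^1\big|+\big|M_c^2-\Lambda_c^2\big|\Big)\le C(\delta+\rho^2+\rho|\zeta|),\tag{16}$$
*where $\bar A$ and $\Lambda$ are evaluated at $(\tau,d)$.*

**PROOF.** We have $\alpha,\beta\to\bar\tau$. At a penetrating node, the gradient of the penalty contains $\nabla\hat Y^1$ with weight $\mu\kappa^2\delta\hat Y^1(\hat Y^2)^2$, and $\nabla\hat Y^2$ with weight $\mu\kappa^2\delta(\hat Y^1)^2\hat Y^2$. Let $m^2$ be the sum of the second weights, and let $m^1$ be $\zeta$ plus the sum of the first. Then $m^1=(1+o(1))M^1+\zeta$ and $m^2=(1+o(1))M^2$.

Test (15) with the grid average of $\bar u+w$, where $w$ is continuous and uniformly small. By linear independence, the values $\eta_c^j(\bar\tau_c)$ of such $w$ fill a neighborhood of $0$. This gives $|m|\le C+o(1)(|M|+|\zeta|)$. The hypothesis gives $|M|+|\zeta|\le C(1+|m|)$, so all three quantities are bounded.

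The adjoint is then bounded, and by inertia $|u_{k+1}^N-u_k^N|\le C\delta$. Hence $u^N\to\bar u$ uniformly, and the normal cone in (15) is eventually $\{0\}$. Passing to the limit gives $m_c^j\to\bar\lambda_c>0$. Thus every contact has a penetrating node, and Lemma 5 bounds $d$.

Normalize the weights $(t_k-\alpha)(\beta-t_k)^2$, $k\in I$, to have sum one. The resulting average of a Lipschitz function $g$, which may be $L^2$-valued, differs from $\langle g\rangle^1$ by at most $C\delta\operatorname{Lip}(g)$. To see this, subtract $g(\alpha)$. The claim is then immediate for $D\le4$, and is the Riemann sum estimate for $D>4$. The same holds for the second family of weights and $\langle g\rangle^2$.

The actual weights differ from these by a product of averaged slopes, whose relative oscillation is $O(d+\delta)$. The function $\nabla Y^j(u;\cdot)$ is Lipschitz, so this changes its average by $O(d(d+\delta))$. Replacing $\zeta\nabla Y^1(u;\alpha)$ by $\zeta\langle\nabla Y^1\rangle^1$ costs $O(d|\zeta|)$. Therefore
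$$\|\mathcal G(u^N,m;\tau,d)\|\le CE,\qquad E:=\delta+\rho^2+\rho|\zeta| .$$

By (9), $u^N$ and $m$ are within $O(E)$ of $u(\tau,d)$ and $m(\tau,d)$. The slopes along these two inputs then also agree up to $O(E)$. The quadrature estimate now gives $m^1=M^1\bar A^1+\zeta+O(E)$ and $m^2=M^2\bar A^2+O(E)$, which proves (16). □

After shrinking $\mathcal B$, the bounds on $M$ and $d$ and the estimate (16), with $\zeta=0$, hold for *all* KKT points in $\mathcal B$ once $N$ and $\mu$ are large. Otherwise, balls with radii tending to zero would provide a sequence contradicting Lemma 6.

**Lemma 7** *Let $N,\mu\to\infty$, and let $\alpha_c^-<\alpha_c^+$ both tend to $\bar\tau_c$. Let $u^N$ minimize $\mathcal L_\mu$ over $\mathcal U_N\cap\mathcal B$ subject to $\alpha_c^-\le\alpha_c\le\alpha_c^+$ for all $c$. Then $u^N\to\bar u$, and (15) holds for large $N$. The multipliers satisfy $\zeta_c\ge0$ if $\alpha_c=\alpha_c^-$, $\zeta_c\le0$ if $\alpha_c=\alpha_c^+$, and $\zeta_c=0$ otherwise. The convergence also holds if the bounds on $\alpha$ are omitted.*

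**PROOF.** By linear independence and the inverse function theorem, a uniformly vanishing correction of the grid average of $\bar u$ achieves $\alpha_c=\beta_c=\alpha_c^-$ for all $c$. This input has zero penalty, so $\limsup\mathcal L_\mu(u^N)\le J(\bar u)$.

Any weak limit of $u^N$ is therefore feasible, lies in $\mathcal B$, and costs at most $J(\bar u)$. So it equals $\bar u$. The costs converge, hence so do the norms, and the convergence is strong.

The bounds on $\alpha_c$ are the smooth constraints $\hat Y_c^1(u;\alpha_c^-)\le0\le\hat Y_c^1(u;\alpha_c^+)$. The test inputs used in Lemma 6 verify Robinson's constraint qualification. This gives (15) and the signs. □

For blocks $I=(I_1,\dots,I_r)$, define the smooth function
$$\mathcal L_I=J_N+\tfrac12\mu\delta\sum_c\sum_{k\in I_c}\kappa_c^2\big(\hat Y_c^1(t_k)\hat Y_c^2(t_k)\big)^2 .$$

**Lemma 8** *Let $1\ll\mu\ll N^4$, let $u^N\to\bar u$ uniformly, and let $d_c/\rho\to\bar s_c$. Suppose that the ends of $I_c$ are within $O(\delta)$ of $\alpha_c$ and $\beta_c$. For large $N$ the following hold.*

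*(a) If $\sigma\to\infty$ and $\liminf(n_c-D_c)>0$ for all $c$, then $\nabla^2\mathcal L_I(u^N)\succ0$.*

*(b) If $\sigma\to\infty$, $I$ is the penetrating set, and some $D_c-n_c$ stays in a compact subset of $(0,1)$, then $u^N$ is not a local minimizer of (2).*

*(c) If $\sigma\to0$, then $\nabla^2\mathcal L_I(u^N)\succ0$.*

**PROOF.** At one contact, write $Y_k=(\hat Y^1,\hat Y^2)(t_k)$ and $v_k=(Y_{k+1}-Y_k)/\delta$. Let $\eta_k$ be the derivative of $Y_k$ in the direction $w$. By inertia, $\eta_{k+1}-\eta_k=O(\delta\|w\|)$ and $v_{k+1}-v_k=O(\delta)$.

Put $P(Y)=\frac12\mu\kappa^2(Y^1Y^2)^2$. Then $\delta\sum_IP'(Y_k)\to(\bar\lambda,\bar\lambda)$, and $\delta\sum_I|P'(Y_k)|$ is bounded. Hence
$$\nabla^2\mathcal L_I[w,w]=Q(w,0)+\sum_cR_c[\eta]+o(\|w\|^2),\qquad R[\eta]=\delta\sum_{k\in I}P''(Y_k)[\eta_k,\eta_k].\tag{17}$$

At the node nearest to $\tau$, write $v_k=(A^1,-A^2)$, so that $A^j\to1$. At the same node, define $b$ and $e$ by $\eta_k=(A^1(e-b),A^2(e+b))$. The coefficients of $R$ have total size $O(1/\rho)$. Across $I$, the slopes vary by $O(\rho)$ and $\eta$ varies by $O(\rho\|w\|)$. Freezing both gives
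$$R[\eta]=(A^1A^2)^2\big(S_{\tau\tau}b^2+4S_{\tau d}\,be+4S_{dd}\,e^2\big)+O\big((|b|+|e|)\|w\|+\rho\|w\|^2\big).\tag{18}$$
Since $S_\tau=M^2-M^1$ and $2S_d=M^1+M^2$, differentiating (13) yields
$$S_{\tau\tau}=\gamma\sigma\,(n-D+o(1)),\qquad S_{\tau d}=O(\sigma),\qquad S_{dd}\ge 1/(C\rho).$$

(a) Because $\sigma\rho\to0$, Young's inequality gives $R[\eta]\ge\sigma(b^2+e^2)/C-o(\|w\|^2)$. The claim follows from (17) and (7) with $b=0$.

(b) Choose bounded directions $w$ with $b_c=\pm1$ at the given contact, all other $b$ equal to zero, and all $e$ equal to zero. Then $\nabla^2\mathcal L_I[w,w]\le C-\sigma/C$.

The one-sided second derivative of $\mathcal L_\mu$ can have extra terms, from nodes lying exactly at an entry or exit time. At the given contact there is at most one such node, since $D_c$ is not an integer. We choose the sign of $b_c$ so that this node moves out of the obstacle. At the other contacts $\eta_k=O(\rho)$, so such nodes contribute $O(\mu\delta\rho^4)=O(\delta)$. The one-sided second derivative is thus negative. As $u^N$ is interior to $\mathcal U_N$, it is not a local minimizer.

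(c) Put $\chi_k=\eta_k+bv_k$. Formula (18) applies to $\chi$, with $b$ replaced by $0$, and gives $R[\chi]\ge e^2/(C\rho)-C\rho\|w\|^2$. Also
$$R[\eta]=R[\chi]-\delta\sum_IP''(Y_k)[v_k,\,2b\eta_k+b^2v_k].$$
We have $\delta P''(Y_k)v_k=P'(Y_{k+1})-P'(Y_k)+O(\mu\rho\delta^2)$, and these errors sum to $O(\sigma)$. At both ends of $I$, $P'=O(\mu\rho^2\delta)=O(\sigma)$. Summation by parts therefore gives
$$R[\eta]=R[\chi]+\sum_IP'(Y_k)\cdot\big(2b(\eta_k-\eta_{k-1})+b^2(v_k-v_{k-1})\big)+O(\sigma\|w\|^2).$$

On $I$ we have $(\eta_k-\eta_{k-1})/\delta=\dot\eta(\bar\tau)+o(\|w\|)$. Uniform convergence of the inputs gives $(v_k-v_{k-1})/\delta=\ddot Y(\bar u;\bar\tau)+o(1)$. Hence
$$\nabla^2\mathcal L_I[w,w]\ge Q(w,b)+|e|^2/(C\rho)-o(\|w\|^2).$$
Both residuals in (7) equal $e_c+o(\|w\|)$, so (7) completes the proof. □

## 3 Convergence results

We first prove consistency below $N^4$. This theorem uses neither inertia nor Definition 3.

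**Theorem 9** *Let $N\to\infty$, $\mu=o(N^4)$ and $\varepsilon_N\to0$. Let $u^N$ be $\varepsilon_N$-KKT points of (2) that converge weakly in $L^2$ to a regular feasible input $u$. Then the convergence is strong and $u$ is an extremal.*

**PROOF.** *Step 1: conditions (5a) and (5b).* The states converge uniformly. For $x_k\in O_i$ put
$$\lambda_{ij,k}=\delta\mu\,\psi_i(x_k)^2/h_{ij}(x_k),$$
and otherwise put $\lambda_{ij,k}=0$. Then $\delta\nabla W(x_k)=\sum_{i,j}\lambda_{ij,k}\nabla h_{ij}(x_k)$. Let $\phi_k=\max_{i,j}\lambda_{ij,k}$. This maximum is attained at the face of smallest value, and that value tends to zero uniformly over the penetrating nodes.

Take $u'$ from Definition 2. The discrete linearized responses $\xi_k$ to its grid average minus $u^N$ converge uniformly to $\xi$. By compactness there is $a>0$ such that, for large $N$, the conditions $x_k\in O_i$ and $h_{ij}(x_k)\le a$ imply $\nabla h_{ij}(x_k)^\top\xi_k\le-a$. The remaining faces have $\lambda_{ij,k}=o(1)\phi_k$. Testing the KKT conditions in this direction gives
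$$\sum_k\phi_k\le C.\tag{19}$$

So the adjoints are bounded and have bounded variation. Along a subsequence they converge a.e., and the measures with masses $\lambda_{ij,k}$ at $t_k$ converge weakly. The limit measures are supported where their faces are active. By (4), the inputs converge a.e., and hence strongly. The limit satisfies (5a) and (5b). Moreover,
$$\delta\sum_kW(x_k)=o(1)\sum_k\phi_k\to0 .$$

*Step 2: an energy balance.* Put $\Delta x_k=x_{k+1}-x_k$ and $\mathcal H_k=\mathcal H(x_k,p_{k+1})$. By (4),
$$\Delta x_k/\delta=\mathcal H_p(x_k,p_{k+1})+O(\varepsilon_N).$$
Concavity in $p$ gives
$$\mathcal H_p(x_k,p_{k+1})^\top(p_{k+1}-p_k)\le\mathcal H_k-\mathcal H(x_k,p_k)\le\mathcal H_p(x_k,p_k)^\top(p_{k+1}-p_k).$$
Also, $\mathcal H(x_k,p_k)-\mathcal H_{k-1}=\mathcal H_x(x_{k-1},p_k)^\top\Delta x_{k-1}+O(\delta^2)$. Insert (3) and sum. By (19), the terms containing $\mathcal H_x$ cancel up to $o(1)$. Uniformly in $k_1<k_2$,
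$$-\!\!\sum_{k_1<k\le k_2}\!\!\nabla W(x_k)^\top\Delta x_k-o(1)\ \le\ \mathcal H_{k_2}-\mathcal H_{k_1}\ \le\ -\!\!\sum_{k_1<k\le k_2}\!\!\nabla W(x_k)^\top\Delta x_{k-1}+o(1).$$

It now suffices to prove
$$\sum_k\ \max_{k'\in\{k,k+1\}}\big|W(x_{k+1})-W(x_k)-\nabla W(x_{k'})^\top\Delta x_k\big|\to0.\tag{20}$$
Indeed, both sums in the balance then telescope. Since the step function $W(x_k)$ tends to zero in $L^1$, this gives (5c).

*Step 3: good steps.* Fix a large $L$. Consider a step $(k,k+1)$ with a penetrating endpoint. For large $N$ it involves only one obstacle. Let $h_j$ and $h_j'$ be the values of its faces at the two ends, so that $|h_j'-h_j|\le C\delta$.

Call a face *far* if $\min(h_j,h_j')\ge L\delta$. Call it *slow* if it is not far and $|h_j'-h_j|\le\delta/L$. The step is *good* if every face is far or slow, and *bad* otherwise.

On a good step write $W=\frac\mu2XZ$, with $X=\prod_{\rm far}h_j^2$ and $Z=\prod_{\rm slow}[h_j]_+^2$. Then
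$$\frac{X'}X=1+\sum_{\rm far}\frac{2(h_j'-h_j)}{h_j}+O\Big(\frac1L\sum_{\rm far}\frac\delta{h_j}\Big).$$
If $Z>Z'$, the inequality $\prod_j[1-z_j]_+^2\ge1-2\sum_jz_j$ for $z_j\ge0$ gives
$$Z-Z'\le2Z\sum_{\rm slow}|h_j'-h_j|/h_j .$$
The symmetric bound holds if $Z'>Z$.

Now use $2\delta W/h_j=\lambda_{ij,k}$ and $\nabla h_{ij}^\top\Delta x_k=h_j'-h_j+O(\delta^2)$. A good step contributes at most $C(L^{-1}+\delta)(\phi_k+\phi_{k+1})$ to (20). By (19), the good steps contribute $O(L^{-1}+\delta)$ in total.

Applying the product inequality to all faces shows that any step contributes at most $C(\phi_k+\phi_{k+1})$. We show next that, for fixed $L$, the number of bad steps is bounded and $\phi\to0$ at their endpoints. Letting $N\to\infty$ and then $L\to\infty$ will prove (20).

*Step 4: bad steps.* A bad step has a face with $|h_j|\le(L+C)\delta$ and $|h_j'-h_j|>\delta/L$. Up to a uniform $o(1)$, the difference quotients of this face equal $\nabla h_{ij}(x_k)^\top\mathcal H_p(x_k,p_{k+1})$, which has bounded variation.

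So the grid splits into boundedly many intervals on which these quotients oscillate by at most $1/(2L)$. On an interval containing such a bad step, the face is monotone, with increments of size at least $\delta/(2L)$. It therefore spends boundedly many steps in $[-(L+C)\delta,(L+C)\delta]$. This bounds the number of bad steps.

Suppose that, along a subsequence, $\phi_k\ge a'>0$ at an endpoint $k$ of a bad step, and let $j$ be the face just described. If the obstacle has several faces, let $h_{(2)}$ be the second smallest face value at $x_k$. Then
$$a'\le\phi_k\le C\mu\delta\,h_{(2)}^3=C\mu\delta^4\,(h_{(2)}/\delta)^3 .$$
Since $\mu\delta^4\to0$, we get $h_{(2)}/\delta\to\infty$. Thus $j$ is the smallest face at $x_k$.

Fix an integer $T$. At nodes $k'$ with $|k'-k|\le T$, the other faces change only by factors $1+o(1)$, and their multipliers are $o(1)$. Whether or not there are other faces, it follows that
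$$\lambda_{ij,k'}=(1+o(1))\,\phi_k\frac{[h_{ij}(x_{k'})]_+}{h_{ij}(x_k)},\qquad p_{k'+1}-p_{k'}=-\lambda_{ij,k'}\nabla h_{ij}(x_k)+o(1).$$
By concavity of $\mathcal H$ in $p$, the second relation makes the difference quotients of $h_{ij}(x_{k'})$ nondecreasing up to $o(1)$.

On the bad step the quotient exceeds $1/L$ in absolute value. If it is positive, then $h_{ij}(x_{k'})\ge h_{ij}(x_k)$ at the next $T$ nodes. If it is negative, the same holds at the previous $T$ nodes. These nodes exist because $x(0)$ and $x(1)$ lie in no $\bar O_i$. Hence $\sum_{k'}\phi_{k'}\ge(1+o(1))Ta'$, which contradicts (19) for large $T$. □

The next theorem describes the consistent regime near a corner solution. Let $\theta_c\in[0,1)$ be the fractional part of $Nd_c^*$, the dwell time measured in steps. We call a sequence $(N,\mu)$ *nonresonant* if all $\theta_c$ stay in a compact subset of $(0,1)$.

**Theorem 10** *Let $\bar u$ be a nondegenerate corner solution, and let $\mathcal B$ be a sufficiently small $L^2$ ball about it. Let $N\to\infty$ and $1\ll\mu\ll N^4$.*

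*(a) Every KKT point of (2) in $\mathcal B$ satisfies $\|u-\bar u\|+|\tau-\bar\tau|=O(\mu^{-1/4}+\sqrt\mu/N^2)$.*

*(b) If $\mu\ll N^2$, then for large $N$ there is exactly one KKT point in $\mathcal B$, and it is a strict local minimizer.*

*(c) If $\mu\gg N^2$ and the sequence is nonresonant, the number of local minimizers in $\mathcal B$ is*
$$(1+o(1))\ \frac{\prod_{c=1}^r\gamma_c\,\theta_c(1-\theta_c)}{\det K}\ \Big(\frac{\sqrt\mu}{N}\Big)^r .\tag{21}$$

**PROOF.** (a) By (16), $M_c^2$ is close to $\bar\lambda_c$ when $\mathcal B$ is small. Since $\mu\delta^4\to0$, Lemma 5 shows that $s=d/\rho$ is close to $\bar s$. By (14a) and (16), $(\tau,s)$ solves (11) with error $O(\sigma\delta+\delta+\rho^2)$. The Jacobian of (11) is invertible, so
$$|\tau-\tau^*|+|s-s^*|+\|u-u(\tau^*,d^*)\|=O(\sigma\delta+\delta+\rho^2).\tag{22}$$
This proves (a), because $\tau^*-\bar\tau$, $d^*$ and $\delta$ are all $O(\rho)$. By Lemma 6, these KKT points converge uniformly to $\bar u$ and satisfy $\nabla\mathcal L_\mu=0$.

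(b) Lemma 7 provides a local minimizer. By (22), any two KKT points are $o(\rho)$ apart. On the segment joining them, $d/\rho\to\bar s$ uniformly. So Lemma 8(c) applies at each point of the segment, with $I$ its penetrating set.

Near that point we have $\mathcal L_\mu\ge\mathcal L_I$, with equality at the point itself. Thus the $C^{1,1}$ function $\mathcal L_\mu$ has positive second derivative a.e. along the segment. Its derivative vanishes at both ends, so the two points coincide.

(c) Now $\delta+\rho^2=o(\sigma\delta)$. By (22), $D_c-Nd_c^*=O(\sigma\rho)\to0$, and
$$\Lambda^1-\Lambda^2=K(\tau-\tau^*)+o(\sigma\delta).$$
Since $\tau_c-t_c^\circ=O(\delta)$, equations (14b) and (16) give
$$\zeta_c/\bar A_c^1=[K(t^\circ-\tau^*)]_c+\gamma_c\sigma\delta\,(n_c-D_c)\,y_c+o(\sigma\delta),\tag{23}$$
where $\zeta=0$ for the moment. Define the parallelepiped
$$\mathcal P=\Big\{z\in\mathbb R^r:\ |[Kz]_c|\le\tfrac12\gamma_c\theta_c(1-\theta_c)\,\sigma\delta\ \text{ for all }c\Big\}.$$
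The midpoints $t^\circ$ of blocks with $n_c=\lceil Nd_c^*\rceil$ lie on a translate of $\delta\mathbb Z^r$. Since $\sigma\to\infty$, the number of these midpoints in $\tau^*+\mathcal P$ is given by (21).

*Upper bound.* The number of penetrating nodes is $\lfloor D_c\rfloor$ or $\lceil D_c\rceil$. At a local minimizer, Lemma 8(b) excludes the first value. Hence $n_c-D_c=1-\theta_c+o(1)$, and Lemma 5 gives $2|y_c|\le\theta_c+o(1)$. By (23), $t^\circ\in\tau^*+(1+o(1))\mathcal P$.

Suppose two local minimizers have the same blocks $I$. Their entry and exit times differ by at most $\delta$, so by (16) the inputs are $O(\delta)$ apart. Along the segment joining them, $\hat Y$ is affine in the segment parameter up to $O(\delta^2)$, and its time slopes are $\pm1+o(1)$. So $\alpha$ and $\beta$ are affine up to $o(\delta)$, and $D_c=Nd_c^*+o(1)$ throughout. By Lemma 8(a), $\mathcal L_I$ is strictly convex on the segment. Both ends are critical points of $\mathcal L_I$, so they coincide. This proves the upper bound.

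*Lower bound.* Fix $\epsilon\in(0,\frac12)$. Take any sequence of blocks with $n_c=\lceil Nd_c^*\rceil$ and $t^\circ\in\tau^*+(1-2\epsilon)\mathcal P$. Apply Lemma 7 with
$$\alpha_c^\pm=t_c^\circ-\tfrac12d_c^*\pm\tfrac12(1-\epsilon)\theta_c\delta .$$
Lemma 5 verifies the hypothesis of Lemma 6, and again $s\to\bar s$.

The bounds on $\alpha$ give $\tau-\tau^*=\frac12\rho(s-s^*)+O(\sigma\delta)$. The estimate for $M^2$ in (16) then gives $|s-s^*|=O(\sigma\delta+\rho|\zeta|)$. The estimate for $M^1$ next gives $\zeta=O(\sigma\delta)$. So once more $D_c-Nd_c^*\to0$. By Lemma 5 the chosen blocks are the penetrating ones, and (23) holds.

If $\alpha_c=\alpha_c^-$, then $y_c=-\frac12(1-\epsilon)\theta_c+o(1)$, and (23) gives $\zeta_c<0$. If $\alpha_c=\alpha_c^+$, it gives $\zeta_c>0$. Both contradict Lemma 7. Hence no bound is attained, and $u^N$ is a local minimizer of (2) with the chosen blocks.

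The sequence of blocks was arbitrary, so for large $N$ every such choice carries a local minimizer. Letting $\epsilon\to0$ proves (21). □

Nonresonance can always be arranged by changing $\mu$ by a factor $1+o(1)$. Indeed, $Nd_c^*$ has derivative $N(\bar s_c+o(1))$ with respect to $\rho$. On a $\rho$-interval of length $L\delta\ll\rho$, with $L$ large and fixed, the condition $\theta_c\notin[\frac1{8r},1-\frac1{8r}]$ holds on a fraction at most $\frac1{2r}$. Some value of $\rho$ therefore avoids it for all $c$. In this sense the threshold $N^2$ is sharp.

The threshold $N^4$ is sharp without any such qualification.

**Theorem 11** *Let $\bar u$ be a nondegenerate corner solution and let $a>0$. There is a neighborhood $\mathcal T$ of $\bar\tau$ such that, for all large $N$, all $\mu\ge aN^4$ and all $\tau\in\mathcal T$, problem (2) has a local minimizer $u^N\in\mathcal B$ with*
$$\|u^N-u(\tau,0)\|\le C/N .$$
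*There are at least $N^r/C$ local minimizers in $\mathcal B$. For $\tau\neq\bar\tau$, the limit $u(\tau,0)$ is feasible and regular, costs more than $\bar u$, and is not an extremal.*

**PROOF.** We claim that for large $N$, and for any nodes $t_{k_c}$ sufficiently near $\bar\tau_c$, there is a local minimizer in $\mathcal B$ with $|\alpha_c-t_{k_c}|\le2\delta$ for all $c$. The count follows from this claim. Since $\rho=O(\delta)$, the distance bound follows from (16). The limit is regular by linear independence, and its other properties are in Lemma 4.

If the claim fails, it fails along a sequence with $t_{k_c}\to\bar\tau_c$ and $\mu\delta^4\to a_\infty\in[a,\infty]$. At each contact, measure time in units of $\delta$ from $t_{k_c}$, and put $G=\mu\kappa^2\delta^4$. Then
$$M^1=G\sum_k[k-\alpha]_+[\beta-k]_+^2,\qquad M^2=G\sum_k[k-\alpha]_+^2[\beta-k]_+ .$$
We will choose $\alpha^\pm\in[-2,2]$ so that the minimizers of Lemma 7 attain neither bound. They are then local minimizers of (2), which is the desired contradiction. We use that Lemma 6, when it applies, gives $M^2\to\bar\lambda$ and $M^1+\zeta\to\bar\lambda$.

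*Case $a_\infty<\infty$.* Put $G_\infty=\kappa^2a_\infty$ and
$$E(\alpha)=\min_\beta\Big\{\tfrac12G_\infty\sum_{k\in\mathbb Z}[k-\alpha]_+^2[\beta-k]_+^2-\bar\lambda(\beta-\alpha)\Big\}.$$
In this paragraph and the next, evaluate $M^j$ with $G=G_\infty$. The function $M^2$ increases from $0$ to $\infty$ in $\beta$, strictly where it is positive. So the minimizer is the unique solution of $M^2=\bar\lambda$, and it depends continuously on $\alpha$. Thus $E$ is $C^1$ and $1$-periodic, with $E'=\bar\lambda-M^1$.

The function $E$ is not constant. To see this, fix a block and suppose $M^1=M^2=\bar\lambda$. By (13), either $y=0$ or $D^2-4y^2=n^2-1$. In the first case, the formula for $M^1+M^2$ is a cubic equation for $D$. In the second it reads $G_\infty n(n^2-1)D/6=2\bar\lambda$, which leaves at most one value of $D$ and two values of $y$. So $E'$ has only countably many zeros.

We can therefore choose $0\le\alpha^-<\alpha^+\le2$ with $E'(\alpha^-)<0<E'(\alpha^+)$. Lemma 6 applies, by Lemma 5. If $\alpha=\alpha^\pm$ along a subsequence, then $\zeta\to E'(\alpha^\pm)$. This contradicts the signs in Lemma 7.

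*Case $a_\infty=\infty$.* Choose $\alpha^-=-2\bar\lambda/G$ and $\alpha^+=0$. Suppose that a bound is attained. If $\beta\le5$, node $0$ contributes at most $50\bar\lambda$ to $M^1$, and the other nodes contribute at most $4M^2$. If $\beta>5$, Lemma 5 gives $M^1\le CM^2$. So Lemma 6 applies.

In particular $\beta$ is bounded, and node $0$ contributes $O(1/G)$ to $M^2$. As $M^2\to\bar\lambda$, we get $0<\beta-1=O(1/G)$. Hence $M^1\to2\bar\lambda$ if $\alpha=\alpha^-$, and $M^1\to0$ if $\alpha=\alpha^+$. These give $\zeta\to-\bar\lambda$ and $\zeta\to\bar\lambda$, respectively, again contradicting Lemma 7. □

The minimizers of Theorem 11 satisfy every local necessary optimality condition for (2), and they lie in $\mathcal B$. The last theorem shows that warm starting excludes their non-extremal limits.

**Theorem 12** *Let $\bar u$ be a nondegenerate corner solution, fix $\omega>1$, and let $N$ be large. Run Algorithm 1 with $\mu^1\le N^{16/5}$, and suppose that the iterates with $\mu^\nu\ge N^{16/5}$ lie in $\mathcal B$. Then all these iterates satisfy*
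$$|J_N(u^\nu)-J(\bar u)|\le CN^{-4/5},\qquad \|u^\nu-\bar u\|\le CN^{-2/5},$$
*with $C$ independent of $\nu$ and $N$. Their limit points as $\nu\to\infty$ satisfy the same bounds and avoid the obstacles at every node.*

**PROOF.** By (16), every KKT point in $\mathcal B$ with large $\mu$ satisfies
$$\|u-u(\tau,0)\|+|J_N(u)-V(\tau)|\le C(\rho+\delta).\tag{24}$$

We next bound its penalty term. The node weights in the proof of Lemma 6 have bounded sum. So the penalty term is at most $C$ times the largest value of $\min(\hat Y^1,\hat Y^2)$ at a penetrating node. That value is at most $C(\rho+\delta)$. It is also at most $C(\mu\delta)^{-1/3}$, because each weight is bounded. Use the first bound for $\mu\le N^4$ and the second for $\mu\ge N^4$. In both cases the penalty term is at most $C\mu^{-1/4}$.

Let $\nu_0$ be the first index with $\mu^{\nu_0}\ge N^{16/5}$. There $\rho=O(N^{-4/5})$, and Theorem 10(a) gives $|\tau-\bar\tau|=O(N^{-2/5})$. Since $\nabla V(\bar\tau)=0$, estimate (24) yields
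$$\mathcal L_{\mu^{\nu_0}}(u^{\nu_0})\le J(\bar u)+CN^{-4/5}.$$
For $\nu\ge\nu_0$, the monotonicity in Algorithm 1 gives
$$\mathcal L_{\mu^{\nu+1}}(u^{\nu+1})\le\mathcal L_{\mu^\nu}(u^\nu)+C(\omega-1)(\mu^\nu)^{-1/4}.$$
The increments form a geometric series with sum $O(N^{-4/5})$. So $V(\tau)\le V(\bar\tau)+CN^{-4/5}$ at every later iterate. As $K\succ0$, this gives $|\tau-\bar\tau|\le CN^{-2/5}$, and (24) gives both estimates. Finally, the penalty term stays bounded while $\mu^\nu\to\infty$, so limit points have no penetrating node. □

## 4 Application: a double integrator

We verify Definition 3 in an example where all constants are explicit. Let $\ddot q=u$ in the plane, with
$$q(0)=(-14,-3),\qquad \dot q(0)=(30,0),\qquad U=[-50,50]^2,\qquad \ell=\ell_T=0 .$$
The obstacle is the right-angled wedge with faces $h_1=q_1-q_2$ and $h_2=-q_1-q_2$. The uncontrolled trajectory runs through it.

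For $\tau$ near $\frac12$, the least cost of reaching the apex at time $\tau$ is
$$V(\tau)=\frac{3\big((30\tau-14)^2+9\big)}{2\tau^3}.$$
We have $V'(\frac12)=0$ and $K=V''(\frac12)=18720$. The corresponding input is $\bar u(t)=24[\frac12-t]_+\,(-1,3)$.

Along its trajectory $h_1$ increases and $h_2$ decreases, so the apex is the only contact. The velocity there is $(27,9)$, which gives $\dot h_1=18$ and $\dot h_2=-36$. The multipliers of $h_1$ and $h_2$ are $48$ and $24$. Hence $\kappa=648$ and $\bar\lambda=864$. The two constraint gradients are independent. Since $Q(w,0)=\|w\|^2$, the calculation in Lemma 4 reduces condition 3 to $K>0$.

Near $\bar u$, the penalized problem therefore has one KKT point for $1\ll\mu\ll N^2$. For nonresonant $N^2\ll\mu\ll N^4$, it has
$$(1+o(1))\,\frac{162\sqrt2}{65}\,\theta(1-\theta)\,\frac{\sqrt\mu}N$$
local minimizers. For $\mu\ge aN^4$, every passing time in an interval about $\frac12$ is the limit of passing times of local minimizers.

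The thresholds can also be expressed through the stopping rule $\psi\le\eta^*$ used in [6]. Near any nondegenerate corner solution, and for $1\ll\mu\ll N^4$, the largest nodal value of $\psi$ at contact $c$ of a KKT point is
$$(1+o(1))\,\kappa_cd_c^2/4=(1+o(1))\sqrt{3\bar\lambda_c/(4\mu)} .$$
So the uniqueness threshold corresponds to a tolerance $\eta^*$ of the order of the time step. The consistency threshold corresponds to a tolerance of the order of its square.

## 5 Conclusion

For Euler discretizations of problem (1), the product penalty is consistent with the maximum principle at regular feasible limits when $\mu=o(N^4)$. Near every nondegenerate corner solution this condition is sharp. Uniqueness is lost earlier, at the scale $\mu\asymp N^2$, and formula (21) counts the local minimizers between the two scales in the nonresonant case. A monotone warm-started method that stays near the solution remains consistent for arbitrarily large penalties.

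We have not counted the minimizers at resonance or when $\mu$ is of exact order $N^2$. The local theorems do not cover active input bounds or systems without inertia, and higher-order integrators are not treated.
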